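# Singular learning theory at all temperatures

Claude

*Autonomous unpublished manuscript*

Watanabe's main formulas [1, Chapter 6] describe Bayes estimation at a fixed inverse temperature $\beta$, and treat maximum likelihood separately. In this paper we prove three formulas in which $\beta$ may depend on the sample size.

For independent samples $X_1,\dots,X_n$ from $q(x)$, a model $p(x|w)$ and a prior $\Pi$, put

$$L_n(w)=-\frac1n\sum_{i=1}^n\log p(X_i|w),\qquad F_n(\beta)=-\log\int e^{-n\beta L_n(w)}\,\Pi(dw).$$

Let $\hat w$ minimize $L_n$, and let $S_n$ be the empirical entropy. Main Theorem 6.2 of [1] states that, for fixed $\beta$,

$$F_n(\beta)-n\beta S_n-\lambda\log n+(m-1)\log\log n$$

converges in law, where $\lambda$ is the learning coefficient and $m$ its order.

Firstly, we expand the stochastic complexity at all temperatures simultaneously:

$$F_n(\beta)=n\beta L_n(\hat w)+\min_j\Big\{\frac{c_j\beta}{n^{\sigma_j}}+a_j\log n+b_j\log\beta-(\text{iterated logarithms})\Big\}+R_n(\beta),$$

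$$\sup_{1/n\le\beta<\infty}|R_n(\beta)|=O_p(1).$$

The temperature axis is divided into finitely many windows, and in each the minimum runs over finitely many phases. The coefficients are determined by the limiting Gaussian process, and $\sigma_j,a_j,b_j$ are rational. The remainder converges in law along every schedule $\beta_n$ built from arithmetic operations, exponentials and logarithms.

Secondly, we find the limits of the Bayes and Gibbs generalization and training errors when $\beta_n\to\infty$. Remark 6.17 of [1] points out that Bayes estimation need not approach maximum likelihood as $\beta\to\infty$, and describes this as a transition at $\beta=\infty$. We show that the passage takes place in two stages, at $\beta\asymp\log\log n$ and at $\beta\asymp\log n$.

Lastly, we classify the scales at which a realizable model can have a first-order transition. They are exactly

$$\beta\asymp n^\sigma\log\log n\quad\text{and}\quad\beta\asymp n^\sigma\log n\qquad(\sigma\ge0\text{ rational}).$$

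As for earlier work, the theory at fixed temperature was extended to unrealizable distributions in [2, 3, 4], and the high temperature $\beta\asymp1/\log n$ was analyzed in [5]. Wang and Yang [6] give nonasymptotic upper bounds for bounded $\beta$, and Plummer [7] studies the response of singular models to tempering. Ray, Avella Medina and Rush [8] treat sample-dependent temperatures in regular models. We know of no earlier expansion for general singular models that is uniform in $\beta$. The error bounds of [1] contain a factor $e^{\beta\|\xi_n\|^2/2}/\log n$, so they give no information beyond $\beta\asymp\log\log n$.

Our main new tool is Theorem 1.1, a perturbation bound whose constant does not depend on $n$ or $\beta$. Its proof extends a constant-rank argument of Bolte, Daniilidis and Lewis [9] to infinite-dimensional perturbations. Lemma 1.3 is in the spirit of Valette's triviality theorem [10]. Integration by means of the preparation theorem goes back to Comte, Lion and Rolin [11].

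## 1 Stability of the likelihood function

**Definition 1.1 (Fundamental condition (A))** Let $q(x)$ and $p(x|w)$ have a common support, and put $f(x,w)=\log(q(x)/p(x|w))$. Condition (A) with index $s\ge2$ means the following.

(1) The set $W\subset\mathbb R^d$ is compact and is defined by finitely many analytic inequalities.

(2) The prior $\Pi(dw)=\varphi_1(w)\varphi_2(w)dw$ is a probability measure with support $W$. The factor $\varphi_1>0$ is smooth, and $\varphi_2\ge0$ is analytic, on a neighborhood of $W$.

(3) For almost every $x$, the function $f(x,\cdot)$ is holomorphic on a fixed complex neighborhood of $W$ and is bounded there by $M(x)\in L^s(q)$.

**Remark 1.1** (1) These assumptions are part of the fundamental conditions (I) and (II) of [1], with the version of $f$ given by its power series. If the prior has a smaller support, replace $W$ by that support. The proofs use only that $W$ is compact and subanalytic.

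(2) Realizability of $q$ is not needed until Section 3.

Let $O\supset W$ be a finite union of polydiscs centered in $W$ whose doubles lie in the neighborhood in (3). Let $\mathcal H$ be the real Hilbert space of square integrable holomorphic functions on $O$ that are real at real points. Put

$$K=E[f(X,\cdot)],\qquad K_n=\frac1n\sum_{i=1}^nf(X_i,\cdot),\qquad\zeta_n=\sqrt n\,(K-K_n).$$

By the central limit theorem in $\mathcal H$, $\zeta_n$ converges in law to a Gaussian element $\zeta$. Let $\chi_1,\chi_2,\dots$ be orthonormal eigenvectors of its covariance with nonzero eigenvalues, and let $\mathcal E$ be their closed span. Then $\zeta_n,\zeta\in\mathcal E$ almost surely, and the coordinates of $\zeta$ are independent nondegenerate normal variables.

**Definition 1.2 (Excess loss and penalty)** For $\eta\in\mathcal H$ and real $n>1$, put

$$H_n^\eta=nK-\sqrt n\,\eta-\min_W(nK-\sqrt n\,\eta),\qquad\Omega_n(\beta;\eta)=-\log\int e^{-\beta H_n^\eta}d\Pi.$$

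The function $\Omega_n$ is nonnegative, nondecreasing and concave in $\beta$, and

$$F_n(\beta)=n\beta L_n(\hat w)+\Omega_n(\beta;\zeta_n).\tag{1.1}$$

**Theorem 1.1 (Stability)** *Assume (A) with $s=2$. For almost every $\zeta$ there is a finite $C$, measurable in $\zeta$, with the following property. If $n\ge C$, $\eta\in\mathcal E$ and $\delta=\|\eta-\zeta\|\le1/C$, then for every $\beta>0$,*

$$\Omega_n(e^{-C\delta}\beta;\zeta)-C\delta\ \le\ \Omega_n(\beta;\eta)\ \le\ \Omega_n(e^{C\delta}\beta;\zeta)+C\delta.\tag{1.2}$$

We write $t=n^{-1/2}$. The notation $A\asymp B$ means $C^{-1}B\le A\le CB$. The notation $A=e^{O(\delta)}B$ means that both sides vanish or that $|\log(A/B)|\le C\delta$. *Subanalytic* always means globally subanalytic. We use three known facts.

**(S1)** [13] Sets and functions defined from subanalytic ones by first-order formulas are subanalytic. A subanalytic family of nonempty sets has a subanalytic selection. A subanalytic function is analytic on each cell of a finite partition. For a nonempty subanalytic set, $\dim(\bar A\setminus A)<\dim A$. For small $t>0$, a subanalytic function of $t$ is either zero or equal to $ct^r(1+O(t^\epsilon))$, with $c\ne0$, $r\in\mathbb Q$ and $\epsilon>0$.

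**(S2)** (Preparation theorem of Parusiński and Lion–Rolin [12, Theorem 2.4]) Let finitely many subanalytic functions of $(x,y)\in\mathbb R^k\times\mathbb R$ be given. Their domain has a finite partition into graphs and bands over subanalytic bases. A band has a center $\theta(x)$, lies on one side of it, and is given by $a(x)<\tilde y<b(x)$, where $\tilde y=|y-\theta(x)|$ and $0\le a<b\le\infty$. On a band, each given function has the form

$$c(x)\,\tilde y^{\,r}\,\omega\big(c_1(x)\tilde y^{\,r_1},\dots,c_h(x)\tilde y^{\,r_h}\big).\tag{1.3}$$

The functions of $x$ are subanalytic and the exponents are rational. The argument of $\omega$ is bounded, and $\omega$ is positive and analytic near the closure of its range.

**(S3)** A finite parametric integral of a subanalytic function is a polynomial in subanalytic functions and their logarithms [11; 12, Theorem 1.3]. Call a function *tame* if it is first-order definable from subanalytic functions and $\exp$. A tame function of one variable is eventually monotone [13].

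The first lemma says that finitely many coordinates control all first-order Taylor remainders.

**Lemma 1.1** *There are $N$ and $C_1$ such that, with $\chi=(\chi_1,\dots,\chi_N)$,*

$$|\eta(w)-\eta(w')-D\eta(w')z|\le C_1\|\eta\|\,|\chi(w)-\chi(w')-D\chi(w')z|\tag{1.4}$$

*for all $\eta\in\mathcal E$, $w,w'\in W$ and $z\in\mathbb R^d$.*

*Proof of Lemma 1.1* For $P=(w,w',z_0,z)$ in the compact set $W^2\times[-1,1]^{d+1}$, put

$$A_\eta(P)=z_0(\eta(w)-\eta(w'))-D\eta(w')z.$$

Fix $P_0$. The ring of analytic germs at $P_0$ is Noetherian, so the ideal $I$ generated by all the $A_{\chi_i}$ is generated by the first $N$ of them.

Let $\mathfrak m$ be the maximal ideal. The condition $A_\eta\in I+\mathfrak m^k$ is linear in finitely many Taylor coefficients. It therefore defines a closed subspace of $\mathcal E$, which contains every $\chi_i$. By Krull's intersection theorem, $A_\eta\in I$ for all $\eta\in\mathcal E$. Hence the closed, convex, symmetric sets

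$$\Big\{\eta:\ |A_\eta(P)|\le k\sum_{i\le N}|A_{\chi_i}(P)|\ \text{ whenever }|P-P_0|\le1/k\Big\}$$

cover $\mathcal E$. By Baire's theorem, one of them contains a ball around the origin. Compactness gives $N$ and a constant valid for all $P$. Homogeneity in $(z_0,z)$ then gives (1.4). □

We say that a statement holds *generically* if, for Lebesgue almost every $\ell_0\in\mathbb R^N$, there are an open ball $U$ centered at $\ell_0$ and a $t_0>0$ such that it holds on $U\times(0,t_0)$. Constants may depend on $\ell_0$, but not on $(\ell,t)$.

**Lemma 1.2** *Given a finite subanalytic partition of $\mathbb R^N\times(0,1)$, generically $U\times(0,t_0)$ lies in one piece.*

*Proof of Lemma 1.2* The union $B$ of the relative boundaries of the pieces has dimension at most $N$. The points $(\ell,0)$ of $\bar B$ lie in $\bar B\setminus B$, so they form a set of dimension less than $N$. For every other $\ell_0$, a small connected set $U\times(0,t_0)$ misses $B$. □

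**Lemma 1.3** *Let $Q=[-R,R]^d$, and let $g_i(\ell,t,w)$ be finitely many subanalytic functions on $\mathbb R^N\times(0,1)\times Q$. Generically, with $\delta=|\ell-\ell_0|$, there is a Borel bijection $T=T_{\ell,t}$ of $Q$ such that*

$$g_i(\ell,t,Tw)=e^{O(\delta)}g_i(\ell_0,t,w),\qquad\operatorname{vol}(TA)=e^{O(\delta)}\operatorname{vol}(A)$$

*for all $w\in Q$ and all Borel sets $A\subset Q$.*

*Proof of Lemma 1.3* If $\tilde y,c,c_1,\dots,c_h$ change by factors $e^{O(\delta)}$, then so does (1.3). Indeed, the bounded argument of $\omega$ moves by $O(\delta)$, and $\log\omega$ is Lipschitz on the compact closure of its range. We use induction on $d$.

For $d=0$, prepare in $t$. By Lemma 1.2 we may work in one band. Near almost every $\ell_0$, each of $\theta,c,c_k$ is analytic and is either identically zero or nowhere zero. If $\theta\equiv0$, then $|t-\theta|$ does not depend on $\ell$. Otherwise, for small $U$ and $t_0$, it is Lipschitz in $\ell$ and bounded away from zero. The preceding observation applies in both cases.

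For the induction step write $w=(w',y)$ and prepare in $y$. Apply the induction hypothesis to the following functions of $(\ell,t,w')$, extended by zero:

- the indicators of all bases;
- the restrictions of the $g_i$ to the graphs;
- the functions $a,b,b-a,c,c_k$ of all bands.

Let $T'$ be the resulting map, and put $x_0=(\ell_0,t,w')$ and $x_1=(\ell,t,T'w')$. The same pieces partition $[-R,R]$ over $x_0$ and over $x_1$. Send each graph point over $x_0$ to the corresponding one over $x_1$, and map each band by

$$\tilde y=(1-\alpha)a(x_0)+\alpha b(x_0)\ \longmapsto\ (1-\alpha)a(x_1)+\alpha b(x_1)\qquad(0<\alpha<1).$$

This multiplies $\tilde y$ by $e^{O(\delta)}$ and has slope $e^{O(\delta)}$. The first claim follows from the observation, and the second from Fubini's theorem. □

The next lemma replaces an infinite-dimensional perturbation by a finite-dimensional one, with a small *relative* error in the excess loss.

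**Lemma 1.4** *Fix $\eta_0\in\mathcal E$ and put $\eta_\ell=\eta_0+\ell\cdot\chi$. For almost every $\ell_0$ there are $t_0,\delta_0>0$ with the following property. If $t<t_0$, $\eta\in\mathcal E$ and $\delta=\|\eta-\eta_{\ell_0}\|\le\delta_0$, then for some $\ell$ with $|\ell-\ell_0|\le C_1\delta$,*

$$H_n^\eta(w)=e^{O(\delta)}H_n^{\eta_\ell}(w)\qquad(w\in W).$$

*The implied constant does not depend on $t$, $\eta$ or $w$.*

*Proof of Lemma 1.4* Put $\Phi(\ell)=\max_W(\eta_\ell-K/t)$, and choose a subanalytic maximizer $v=v(\ell,t)$. By (S1) and Lemma 1.2, generically $v$ is analytic and $J=\partial_\ell(\chi\circ v)$ has constant rank. Let $3r$ be the radius of $U$, and fix $t<t_0$.

The convex function $\Phi$ has the continuous subgradient $\chi(v)$. Hence $\nabla\Phi=\chi(v)$, and $J$ is the Hessian of $\Phi$. In particular, $J$ is symmetric.

Firstly, we show that for $|\ell-\ell_0|\le r$ and all $w\in W$,

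$$tH_n^{\eta_\ell}(w)\ge r\operatorname{dist}\big(\chi(w)-\chi(v),\ \operatorname{Im}J\big).\tag{1.5}$$

The level set of $\nabla\Phi$ through $\ell$ is convex and closed in $U$. By the constant rank theorem it is also a submanifold, with tangent space $\ker J(\ell)$ at $\ell$. It is therefore open and closed in $U\cap(\ell+\ker J(\ell))$, and so equals that set. For $y\in\ker J(\ell)$ with $|y|\le r$, it follows that

$$\Phi(\ell)+y\cdot\chi(v)=\Phi(\ell+y)\ge\eta_\ell(w)+y\cdot\chi(w)-K(w)/t.$$

Thus $tH_n^{\eta_\ell}(w)\ge y\cdot(\chi(w)-\chi(v))$. Maximizing over $y$ gives (1.5).

Secondly, we choose $\ell$. Put $\psi_0=\eta-\eta_{\ell_0}$. By (1.4) with $w=w'=v$,

$$|\nabla_\ell(\psi_0\circ v)\cdot y|\le C_1\delta\,|Jy|\qquad(y\in\mathbb R^N).$$

Hence $\nabla_\ell(\psi_0\circ v)=J\,\Xi(\ell)$ for a unique $\Xi(\ell)\in\operatorname{Im}J$, and $|\Xi(\ell)|\le C_1\delta$. The map $\Xi$ is continuous because $J$ has constant rank. If $C_1\delta\le r$, Brouwer's theorem gives a point with $\ell=\ell_0+\Xi(\ell)$.

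Lastly, fix this $\ell$ and put $\psi=\eta-\eta_\ell=\psi_0-\Xi(\ell)\cdot\chi$. Then $\|\psi\|\le(1+C_1)\delta$ and $D\psi(v)\,\partial_\ell v=0$. Apply (1.4) to $\psi$ with $w'=v$ and $z=(\partial_\ell v)y$, and minimize over $y$. By (1.5),

$$|\psi(w)-\psi(v)|\le C\delta\;tH_n^{\eta_\ell}(w).$$

Consequently

$$(K/t-\eta)(w)-(K/t-\eta)(v)=tH_n^{\eta_\ell}(w)-\psi(w)+\psi(v)=(1+O(\delta))\,tH_n^{\eta_\ell}(w).$$

For small $\delta$ this is nonnegative. So $v$ also minimizes $K/t-\eta$, and the left side is $tH_n^\eta(w)$. □

*Proof of Theorem 1.1* Fix $\eta_0$ and a cube $Q\supset W$. Apply Lemma 1.3 to the functions $1_W$, $1_WH_n^{\eta_\ell}$, $1_W\varphi_2$ and $w_i+2R$ for $i\le d$. The map $T$ preserves $W$ and moves points by $O(\delta)$, so it also changes $\varphi_1$ by a factor $e^{O(\delta)}$. Lemma 1.4 and the change of variables $T$ give (1.2) with $\zeta=\eta_{\ell_0}$, for almost every $\ell_0$.

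For each integer $C$, the set of $\zeta$ satisfying the assertion is closed, because $\Omega_n(\beta;\cdot)$ is continuous. The union of these sets is Borel. It meets every translate of $\operatorname{span}(\chi_1,\dots,\chi_N)$ in a set of full Lebesgue measure. By Fubini's theorem it has Gaussian measure one. □

## 2 Stochastic complexity at all temperatures

We state the expansion first. Two lemmas and the proofs follow.

### 2.1 Uniform expansion

**Definition 2.1 (Phase diagram)** A phase diagram consists of rational numbers $-1=\gamma_0<\dots<\gamma_L$ and nonempty finite sets $J_0,\dots,J_L$ of phases. We put $\gamma_{L+1}=\infty$. A phase $j$ carries a real number $c_j\ge0$, rational numbers $\sigma_j,a_j,b_j$, and nonnegative integers $m_j,m_j'$ with $m_j+m_j'\le d$.

In the window $n^{\gamma_l}\le\beta<n^{\gamma_{l+1}}$, put

$$A_l=1+\log\frac{\beta}{n^{\gamma_l}},\qquad B_l=1+\log\frac{n^{\gamma_{l+1}}}{\beta}\quad(l<L),\qquad B_L=1+\log n,$$

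$$\varepsilon_j=\frac{c_j\beta}{n^{\sigma_j}},\qquad\pi_j=a_j\log n+b_j\log\beta-m_j\log A_l-m_j'\log B_l,$$

$$\Psi_n(\beta)=\min_{j\in J_l}(\varepsilon_j+\pi_j).$$

**Main Theorem 1 (Stochastic complexity at all temperatures)** *Assume (A) with $s=3$. The process $\zeta$ and a sample of each size $n$ can be placed on one probability space, and a phase diagram can be chosen as a measurable function of $\zeta$, so that the remainder in*

$$F_n(\beta)=n\beta L_n(\hat w)+\Psi_n(\beta)+R_n(\beta)$$

*has the following properties.*

*(1) $\sup_{\beta\ge1/n}|R_n(\beta)|=O_p(1)$.*

*(2) For every tame schedule $\beta_n\ge1/n$, the remainder $R_n(\beta_n)$ converges in probability, hence in law, to a finite function of $\zeta$.*

*Moreover,*

$$\sup_{\beta>0}\big|F_n(\beta)-n\beta L_n(\hat w)-\Omega_n(\beta;\zeta)\big|=O_p(n^{-1/7}\log n).\tag{2.1}$$

For powers of $n$, the index $s=2$ of [1, Main Theorem 6.2 (1)] is enough.

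**Corollary 2.1** *Assume (A) with $s=2$. On a suitable probability space, for every real $\gamma>-1$ and every $b>0$,*

$$F_n(bn^\gamma)=bn^{1+\gamma}L_n(\hat w)+\Lambda_1(\gamma)\log n-\Lambda_2(\gamma)\log\log n+R_n,$$

*where $R_n$ converges in probability. The functions $\Lambda_1,\Lambda_2$ depend on $\zeta$ but not on $b$. Between finitely many rational breakpoints, $\Lambda_1$ is affine with rational coefficients and $\Lambda_2$ is a constant in $\{0,\dots,d\}$.*

**Remark 2.1** (1) In a realizable model $\Lambda_1(0)=\lambda$ and $\Lambda_2(0)=m-1$. Thus Watanabe's formula concerns the single point $\gamma=0$.

(2) The range $\beta\le1/n$ needs no expansion, since $\Omega_n$ is bounded there.

(3) Samples of different sizes are not nested in this construction, which does not affect statements in law. We do not claim convergence of $E[R_n]$.

### 2.2 Basic lemmas

Let $\mathcal P$ be the class of finite sums of terms $g_0\prod_{i=1}^k\log g_i$, where $g_0\ge0$ and $g_i\ge e$ are subanalytic. All terms are nonnegative, so no cancellation can occur.

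**Lemma 2.1** *Let $P(x,y)\in\mathcal P$ be integrable over $y\in[-R,R]$ for every $x$. Then $\int P\,dy\asymp P'(x)$ for some $P'\in\mathcal P$, uniformly in $x$. The number of logarithmic factors in a term increases by at most one.*

*Proof of Lemma 2.1* It is enough to treat one term, on one band of (S2), at points $x$ where the term is not zero. Put $z=\log\tilde y$, which ranges over $(A,B)=(\log a,\log b)$. Then $g_0\,dy\asymp c(x)e^{r_0z}dz$ for some $r_0\in\mathbb Q$, and for a large constant $C$,

$$\log g_i\asymp\phi_i(z):=\log c_i(x)+r_iz+C\ge1.$$

In particular $\phi_i(z)/\phi_i(z')\le1+|r_i||z-z'|$. Therefore

$$\int_A^Be^{r_0z}\prod_i\phi_i(z)\,dz\asymp\begin{cases}\min(1,B-A)\,e^{r_0B}\prod_i\phi_i(B)&(r_0>0),\\ \min(1,B-A)\,e^{r_0A}\prod_i\phi_i(A)&(r_0<0),\\ (B-A)\prod_i\phi_i\big(\tfrac{A+B}2\big)&(r_0=0).\end{cases}$$

In the last two cases $A$ is finite by integrability. In the last case we used that a positive affine function is at most twice its midpoint value, and at least half that value on the middle half of the interval.

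Now $\min(1,B-A)\asymp1-a/b$ and $B-A\asymp(1-a/b)\log(eb/a)$. Each displayed value of $\phi_i$ is the logarithm of a subanalytic function that is at least $e$. □

**Lemma 2.2** *Under (A) with $s=3$, the samples and $\zeta$ can be coupled so that $\|\zeta_n-\zeta\|=O_p(n^{-1/7})$.*

*Proof of Lemma 2.2* Partition $O$ into measurable pieces, each contained in one of its polydiscs. On each piece, truncate the Taylor series of $f(x,\cdot)$ at degree $\lceil\log_2n\rceil$ in each variable. By Cauchy's estimates the error is at most $CM(x)/n$.

Project the space of these piecewise polynomials orthogonally onto $\mathcal H$. This gives a subspace $\mathcal H_n$ of dimension $k=O((\log n)^d)$ with $\operatorname{dist}(f(x,\cdot),\mathcal H_n)\le CM(x)/n$. The components of $\zeta_n$ and $\zeta$ orthogonal to $\mathcal H_n$ therefore have second moments $O(n^{-2})$.

Yurinskii's theorem [14, Chapter 10, Theorem 10] couples a sum $S$ of independent centered vectors $Y_i\in\mathbb R^k$ to a Gaussian vector $S'$ with the same covariance, so that

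$$P(|S-S'|>3\delta)\le CB(1+|\log B|/k),\qquad B=k\delta^{-3}\sum_iE|Y_i|^3.$$

For the projection of $\zeta_n$ and $\delta=n^{-1/7}$ we have $B=O(kn^{-1/14})\to0$. Extend this coupling to the sample and the whole of $\zeta$ by conditional distributions. Finally, generate the samples for the different $n$ conditionally on one copy of $\zeta$. □

### 2.3 Proof of the expansion

We first treat one fixed path.

**Theorem 2.1** *Fix $\eta\in\mathcal H$ and write $\Omega_n(\beta)=\Omega_n(\beta;\eta)$. There is a phase diagram such that the following hold as $n\to\infty$.*

*(1) For each fixed $b>0$, uniformly in $\beta\ge1/n$,*

$$\Omega_n(b\beta)=\min_{j\in J_l}(b\,\varepsilon_j+\pi_j)+O(1),\tag{2.2}$$

*where $l,\varepsilon_j,\pi_j$ are evaluated at $(n,\beta)$.*

*(2) $\Omega_n(2\beta)-\Omega_n(\beta)=O(\log n)$, uniformly in $\beta>0$.*

*(3) If $\beta_n>0$ and $\psi_n$ are tame and $\Omega_n(\beta_n)-\psi_n$ is bounded, then it converges.*

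*Proof of Theorem 2.1* (1) Put $V(E)=\Pi(H_n^\eta\le E)$, which is positive for $E>0$, and

$$Z(\beta)=e^{-\Omega_n(\beta)}=\int_0^\infty\beta e^{-\beta E}V(E)\,dE.$$

Since $\varphi_1\asymp1$, applying Lemma 2.1 $d$ times gives $V(E)\asymp P(t,E)$ for some $P\in\mathcal P$.

*Critical energies.* Prepare all the functions occurring in $P$ with respect to $E>0$. For small $t$, the number zero, the finite endpoints of the bands and the positive centers form subanalytic functions $0=E_0<E_1<\dots<E_I$ of $t$. Put $\Delta(E)=\min_i|E-E_i|$.

If $|E'-E|\le\Delta(E)/2$ and $\Delta(E)>0$, then $E$ and $E'$ lie in the same band, at comparable distances from its center. By (1.3) there is a constant $C_0$ such that

$$C_0^{-1}V(E)\le V(E')\le C_0V(E)\qquad(|E'-E|\le\Delta(E)/2).\tag{2.3}$$

Choose $\kappa>0$ with $C_0\le e^{\kappa/2}$. Starting from any $E>0$, subtract $\kappa/\beta$ repeatedly as long as $\Delta\ge2\kappa/\beta$. Each step multiplies $e^{-\beta E}V(E)$ by at least $e^{\kappa/2}$. The process stops at some $E^*>0$ with $\Delta(E^*)<2\kappa/\beta$, after at least $\beta\Delta(E)/\kappa-2$ steps. Hence

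$$e^{-\beta E}V(E)\le e^{\kappa-\beta\Delta(E)/2}\,e^{-\beta E^*}V(E^*)\le e^{\kappa-\beta\Delta(E)/2}Z(\beta).\tag{2.4}$$

The last step is Markov's inequality. We claim that, whenever $h\asymp1/\beta$,

$$Z(\beta)\asymp\max_ie^{-\beta E_i}V(E_i+h).\tag{2.5}$$

The lower bound is again Markov's inequality. For the upper bound, let $E_i$ be nearest to $E^*$. Halving the distance from $E^*$ to $E_i$ a bounded number of times, and using (2.3), gives $V(E^*)\le CV(E_i+h)$. Insert this into the first inequality of (2.4) and integrate, using $\int\beta e^{-\beta\Delta/2}dE\le4(I+1)$.

*Windows.* Now prepare the functions occurring in all the $P(t,E_i(t)+h)$ with respect to $h>0$. By (S1), every nonzero center and every nonzero finite endpoint has absolute value $\asymp n^{-\gamma}$ for a rational $\gamma$. Let $\gamma_1<\dots<\gamma_L$ be those exponents that exceed $-1$.

For a large constant $C'$ and large $n$, the interval

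$$\{h>0:\ C'n^{-\gamma_{l+1}}\le h\le n^{-\gamma_l}/C'\}$$

lies in a fixed band. Throughout this interval $|h-\theta|\asymp h$, or throughout it $|h-\theta|\asymp|\theta|$. For $\beta$ in the $l$-th window, take the point $h$ of the interval nearest to $1/\beta$. Then $h\asymp1/\beta$, and every prepared function is zero or $\asymp n^{r}\beta^{r'}$ with rational $r,r'$.

If such a function is at least $e$, the linear form $r\log n+r'\log\beta$ is bounded below on the window. In the coordinates $(\log n,\log\beta)$ the window is a cone, so the form is a nonnegative combination of $A_l-1$ and $B_l-1$. Each logarithmic factor is therefore comparable to $1$, $A_l$, $B_l$ or $A_l+B_l$.

Apply (2.5) at $b\beta$ with this $h$, and expand the products. We obtain (2.2), except that each $\varepsilon_j$ is replaced by one of the numbers $\beta E_i$. Since $V(h)>0$, every window has a phase with $E_i=0$.

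*Leading terms.* By (S1), a nonzero $E_i$ equals $c_jn^{-\sigma_j}(1+O(n^{-\epsilon}))$. If $\varepsilon_j\le(\log n)^2$, replacing $\beta E_i$ by $\varepsilon_j$ costs $o(1)$. If $\varepsilon_j>(\log n)^2$, then all the penalties $\pi$ are $O(\log n+\log\varepsilon_j)=o(\varepsilon_j)$. In that case phase $j$ loses to a phase of zero energy, both before and after the replacement. This proves (1).

(2) For $\beta\le1/n$ both terms are bounded. Otherwise let $j$ attain the minimum in (2.2) with $b=1$. Then $\Omega_n(2\beta)-\Omega_n(\beta)\le\varepsilon_j+O(1)$. If $\varepsilon_j\ge1$, comparison with a phase of zero energy gives $\varepsilon_j=O(\log n+\log\varepsilon_j)$. Hence $\varepsilon_j=O(\log n)$.

(3) Suppose first that $\varphi_1$ is a polynomial, so that $V$ is tame by (S3). Split the integral for $e^{\psi_n}Z(\beta_n)$ according to the nearest $E_i$, and substitute $E=E_i+y/\beta_n$. By (2.4), each integrand is at most $Ce^{-|y|/2}$. For fixed $y$ it is a bounded tame function of $n$, so it converges. By dominated convergence $e^{\psi_n}Z(\beta_n)$ converges, and the limit is positive by assumption.

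In general, approximate $\varphi_1$ on $W$ by a polynomial within a factor $e^{\pm\epsilon}$. This changes $V$ and $Z$ by at most that factor. The upper and lower limits of $\Omega_n(\beta_n)-\psi_n$ thus differ by at most $2\epsilon$, and $\epsilon$ is arbitrary. □

*Proof of Main Theorem 1* By monotonicity and concavity, for $|u|\le\log2$,

$$|\Omega_n(e^u\beta;\zeta)-\Omega_n(\beta;\zeta)|\le8|u|\,\{\Omega_n(\beta/2;\zeta)-\Omega_n(\beta/4;\zeta)\}.\tag{2.6}$$

Use the coupling of Lemma 2.2. By Theorem 1.1, (2.6) and Theorem 2.1 (2), with probability tending to one,

$$\sup_{\beta>0}|\Omega_n(\beta;\zeta_n)-\Omega_n(\beta;\zeta)|\le C(\zeta)\,\|\zeta_n-\zeta\|\log n.$$

With (1.1), this gives (2.1). Statements (1) and (2) follow from (2.1) and Theorem 2.1 (1) and (3).

It remains to choose the diagram measurably. Apart from the vector $c=(c_j)$, there are countably many diagrams. Fix one of them and an integer $C$. Consider the pairs $(\eta,c)$ with $0\le c_j\le C$ and $|\Omega_n(\beta;\eta)-\Psi_n(\beta)|\le C$ for all $n\ge C$ and $\beta\ge1/n$. They form a closed set with compact sections. Take the first choice whose section is nonempty, and then the lexicographically least $c$. This selection is Borel, and Theorem 2.1 (3) applies to it. □

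*Proof of Corollary 2.1* Put $\beta=n^\gamma$ in (2.2). Phases with $c_j>0$ and $\sigma_j<\gamma$ drop out. For the other phases $\varepsilon_j$ is bounded. Each of $\log A_l$ and $\log B_l$ is either $O(1)$ or $\log\log n+O(1)$. Hence

$$\Omega_n(bn^\gamma;\zeta)=\Lambda_1(\gamma)\log n-\Lambda_2(\gamma)\log\log n+O(1),$$

with coefficients of the stated form that do not depend on $b$. The remainder converges by Theorem 2.1 (3).

The difference in braces in (2.6) is now bounded. Theorem 1.1 therefore transfers the result to $\zeta_n$ under any coupling with $\|\zeta_n-\zeta\|\to0$. Such a coupling exists by Skorokhod's theorem. □

## 3 Bayes and Gibbs estimation at low temperature

In this section we assume (A), the conditions (I) and (II) of [1] with $s=6$, and $\Pi(K=0)=0$. In particular, $q$ is realizable. Put $F_n^0(\beta)=F_n(\beta)-n\beta S_n$. With $E_w$ denoting the posterior mean at $\beta_n$, the four errors are

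$$G_{\rm g}=E_w[K],\qquad B_{\rm g}=-E_X\log E_w[e^{-f(X,w)}],$$

$$G_{\rm t}=E_w[K_n],\qquad B_{\rm t}=-\frac1n\sum_i\log E_w[e^{-f(X_i,w)}].$$

We use Watanabe's standard form [1, Theorems 6.1–6.3 and 6.5, Lemma 6.2]. There are an $\epsilon>0$, a finite disjoint union $\mathcal M$ of cubes with a corner at the origin, and a map $g$ from $\mathcal M$ onto $W_\epsilon=\{K\le\epsilon\}$, with the following properties.

- For every $G\ge0$, $\int_{W_\epsilon}G\,d\Pi\asymp\int_{\mathcal M}G(g(u))\,u^h\,du$.
- The function $\sqrt{K(g(u))}$ is $u^k$ times a positive analytic function. In [1] this factor is 1, but it is convenient to allow it.
- We have $f(x,g(u))=\sqrt{K(g(u))}\,a(x,u)$, where $a$ is continuous in $u$ and $\sup_u|a|\in L^6(q)$.
- The process $\xi_n(u)=n^{-1/2}\sum_i\{E[a(X,u)]-a(X_i,u)\}$ converges in law in $C(\mathcal M)$ to a centered Gaussian process $\xi$. On $\mathcal M_0=\{u^k=0\}$, its covariance is $E[a(X,u)a(X,u')]$ and its variance is 2.
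- The variables $T_n=\sup_{K>0}\zeta_n^2/K$ have bounded third moments.

**Definition 3.1 (Local cost)** For $u\in\mathcal M_0$, put

$$\lambda(u)=\min\Big\{\frac{h_i+1}{2k_i}:\ u_i=0,\ k_i>0\Big\},$$

and let $m(u)$ be the number of indices attaining this minimum. Put

$$\Gamma_n(u)=\lambda(u)\log n-(m(u)-1)\log\log n.$$

For large $n$ its minimum is $\Gamma_n^*=\lambda\log n-(m-1)\log\log n$. The local cost is $D(u)=\lim(\Gamma_n(u)-\Gamma_n^*)/\beta_n$, which exists in each of the following regimes.

| Regime | $D(u)$ |
|---|---|
| (i) $1\ll\beta_n\ll\log\log n$ | $0$ if $(\lambda(u),m(u))=(\lambda,m)$, otherwise $\infty$ |
| (ii) $\beta_n\sim b\log\log n$ | $(m-m(u))/b$ if $\lambda(u)=\lambda$, otherwise $\infty$ |
| (iii) $\log\log n\ll\beta_n\ll\log n$ | $0$ if $\lambda(u)=\lambda$, otherwise $\infty$ |
| (iv) $\beta_n\sim b\log n$ | $(\lambda(u)-\lambda)/b$ |
| (v) $\beta_n\gg\log n$ | $0$ |

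Every sequence $\beta_n\to\infty$ has a subsequence in one of these regimes.

**Main Theorem 2 (From Bayes estimation to maximum likelihood)** *Put $Y(u)=\frac14\max\{0,\xi(u)\}^2$. In each regime, almost surely all maximizers of $Y-D$ on $\mathcal M_0$ give the same value $Y^*$ of $Y$. Jointly in law,*

$$\frac{F_n^0(\beta_n)-\Gamma_n^*}{\beta_n}\to-\max_{\mathcal M_0}(Y-D),\tag{3.1}$$

$$(nB_{\rm g},\,nG_{\rm g},\,nB_{\rm t},\,nG_{\rm t})\to(Y^*,\,Y^*,\,-Y^*,\,-Y^*).\tag{3.2}$$

*The expectations in (3.2) also converge.*

In regime (v), $E[Y^*]$ is the maximum likelihood constant of [1, Main Theorem 6.4 (1)].

*Proof of Main Theorem 2* Put $\rho=\sqrt{nK}$, so that $nK_n(g(u))=\rho^2-\rho\,\xi_n(u)$. Define

$$Q(u,\rho)=\rho\,\xi(u)-\rho^2-D(u)\qquad(\rho\ge0),$$

with $D=\infty$ outside $\mathcal M_0$. Near $u_0$, only coordinates that vanish at $u_0$ can vanish, so $D\ge D(u_0)$ there. Hence $Q$ is upper semicontinuous and attains its maximum, which equals $\max(Y-D)$. At a maximizer, $\rho^2=Y(u)$ and $\rho\,\xi(u)=2\rho^2$.

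*Uniqueness.* We follow the idea of Kim and Pollard [15, Lemma 2.6]. For $u'\in\mathcal M_0$, write

$$\xi(u)=\tfrac12\,\xi(u')\,\langle a(\cdot,u),a(\cdot,u')\rangle_{L^2(q)}+\xi^\perp(u)$$

on $\mathcal M_0$, with $\xi^\perp$ independent of $\xi(u')$. Given $\xi^\perp$, the maximum of $Q$ is convex in $\xi(u')$, and so is almost surely differentiable in it. Every maximizer supplies the subgradient $\frac12\langle\rho\,a(\cdot,u),a(\cdot,u')\rangle$. Letting $u'$ run through a countable dense set shows that $v^*=\rho\,a(\cdot,u)$ is the same for all maximizers. So is $Y^*=\|v^*\|^2/2$.

*Volumes.* Let $u_0\in\mathcal M_0$ and $0\le\rho_1<\rho_2$. For every sufficiently small box $B$ around $u_0$,

$$\int_B1\{\rho_1<\rho<\rho_2\}\,u^h\,du\asymp e^{-\Gamma_n(u_0)}.\tag{3.3}$$

Indeed, normalize $u^hdu$ on $B$. Up to a nearly constant term, $-\log K$ is then a sum of independent exponential variables. Their rates are $(h_i+1)/(2k_i)$, for the indices with $u_{0,i}=0$ and $k_i>0$. The density of this sum is asymptotic to a constant times $z^{m(u_0)-1}e^{-\lambda(u_0)z}$, which gives (3.3).

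A finite cover of $\mathcal M_0$ gives $\Pi(K\le1/y)\asymp y^{-\lambda}(\log y)^{m-1}$ for large $y$. Hence

$$\int e^{-yK}d\Pi\asymp(1+y)^{-\lambda}\log^{m-1}(e+y)\qquad(y>0).\tag{3.4}$$

*Tails.* We have

$$|nK_n-\rho^2|\le(\rho^2+T_n)/2.\tag{3.5}$$

By (3.4), $E_w[e^{\beta\rho^2/4}]\le Ce^{\beta T_n}$. For $\beta\ge1$, Markov's and Jensen's inequalities give

$$E_w[1\{\rho>S\}]\le Ce^{\beta(T_n-S^2/4)},\qquad E_w[e^{\rho^2/\tau}]\le2,\tag{3.6}$$

where $\tau=C'(1+T_n)$ with a large constant $C'$.

*Concentration.* There is $A\in L^6(q)$ with $|f(x,w)|\le A(x)\sqrt{K(w)}$ on $W$. By passing to subsequences and using Skorokhod's theorem and the uniform law of large numbers, we may assume the following along each path:

- $\xi_n\to\xi$ uniformly;
- $T_n$ and $n^{-1}\sum_iA(X_i)^3$ are bounded;
- $n^{-1}\sum_ia(X_i,u)a(X_i,u')$ converges uniformly to its mean.

Let $\nu_n$ be the image of $e^{\Gamma_n^*}u^hdu$ under $u\mapsto(u,\rho)$. By (3.3), each point $(u_0,\rho_0)$ has arbitrarily small neighborhoods $\mathcal N$ with $\beta_n^{-1}\log\nu_n(\mathcal N)\to-D(u_0)$. For a compact set $\mathcal K$, the usual finite covering argument of Laplace's method gives

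$$\limsup\frac1{\beta_n}\log\int_{\mathcal K}e^{\beta_n(\rho\xi_n-\rho^2)}d\nu_n\le\max_{\mathcal K}Q.$$

Neighborhoods of a maximizer give the lower bound $\max Q$. By (3.6), for large fixed $S$ the region $\rho>S$ has vanishing posterior probability, and it eventually contains $W\setminus W_\epsilon$. This proves (3.1).

It also shows that a compact set containing no maximizer has vanishing relative mass. Thus, in posterior probability,

$$nK\to Y^*,\qquad nK_n\to-Y^*,\qquad\sqrt n\,f(\cdot,w)\to v^*\ \text{ in }L^2(q).\tag{3.7}$$

With (3.5) and (3.6), we obtain $nG_{\rm g}\to Y^*$ and $nG_{\rm t}\to-Y^*$.

*Bayes errors.* Put $I(x)=\log E_w[e^{-f}]+E_w[f]$. Its mean under $q$ is $G_{\rm g}-B_{\rm g}$, and its empirical mean is $G_{\rm t}-B_{\rm t}$. Let $w'$ be an independent posterior draw, with corresponding values $f'$ and $\rho'$. By Jensen's inequality,

$$0\le I(x)\le\log E_{w,w'}[\cosh(f-f')],\qquad|f-f'|\le A(x)(\rho+\rho')/\sqrt n.$$

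By (3.6), $E_{w,w'}[(\rho+\rho')^{2j}]\le2(4\tau)^jj!$. Expanding $\cosh$ gives $nI(x)\le4\tau A(x)^2$. Where $A(x)\le\sqrt n$, we use $\cosh z-1\le z^2e^{|z|}$ instead. Together these give

$$0\le n(G_{\rm g}-B_{\rm g})\le E_{w,w'}\big[n\|f-f'\|_{L^2(q)}^2\,e^{\rho+\rho'}\big]+\frac{4\tau E[A^3]}{\sqrt n}.$$

The integrand tends to zero in posterior probability by (3.7), and it is uniformly integrable by (3.6). Hence $n(G_{\rm g}-B_{\rm g})\to0$. The same argument with empirical means gives $n(G_{\rm t}-B_{\rm t})\to0$, because on $\rho,\rho'\le S$ the empirical and true squared norms of $\sqrt n(f-f')$ differ by $o(1)$ uniformly.

Finally, all four scaled errors are bounded in absolute value by $C(1+T_n)(1+n^{-1}\sum_iA(X_i)^2)$. This is bounded in $L^{3/2}$, so their expectations converge. □

**Example 3.1** Let $q=N(0,I_3)$, and let the prior be uniform on $[0,1]^3$. Let $p(x|w)$ be normal with covariance $I_3$ and mean

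$$w_1^2w_2^2w_3\,(1,\ w_1,\ w_1w_2).$$

We may take $g$ to be the identity, and $(\lambda,m)=(1/4,2)$. We have $Y(w)=\frac12\max\{0,Z\cdot e(w)\}^2$, where $Z$ is standard normal and $e(w)$ is the unit vector along $(1,w_1,w_1w_2)$.

In regimes (i), (iii) and (v), the cost vanishes on $\{w_1=w_2=0\}$, on $\{w_1w_2=0\}$ and on $\mathcal M_0$ respectively. The corresponding directions fill the cones

$$\{z_1\ge\dots\ge z_j\ge0,\ \ z_i=0\text{ for }i>j\}\qquad(j=1,2,3).$$

Let $Y_j$ be half the squared length of the projection of $Z$ on the $j$-th cone. The mean squared length is $\frac12(1+\dots+\frac1j)$ [16]. In these three regimes, therefore,

$$nE[B_{\rm g}]\to\frac14,\qquad\frac38,\qquad\frac{11}{24}.$$

Both stages occur in this model, and the middle value belongs neither to regime (i) nor to maximum likelihood.

## 4 Phase transitions

**Definition 4.1 (Averaged specific heat)** Put

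$$\mathcal C_n(\beta)=2F_n(\beta)-F_n(\beta/2)-F_n(3\beta/2)\ge0.$$

Since $-F_n''$ is the posterior variance of $nL_n$, this is a weighted integral of the Bayes specific heat [17] over $[\beta/2,3\beta/2]$. We say that there is a *first-order transition at the scale* $\beta_n$ if $\mathcal C_n(\beta_n)$ is not bounded in probability.

**Main Theorem 3 (Scales of first-order transitions)** *(1) Assume (A) with $s=3$, and suppose that there is a first-order transition at the scale $\beta_n$. Then for some rational $\sigma$, along a subsequence,*

$$\beta_n\asymp n^\sigma\log n\qquad\text{or}\qquad\beta_n\asymp n^\sigma\log\log n.$$

*Under the assumptions of Section 3, one can take $\sigma\ge0$.*

*(2) For every rational $\sigma\ge0$, each of these two scales occurs in a realizable normal model with polynomial mean, uniform prior and at most three parameters.*

*Proof of Main Theorem 3* (1) The term $n\beta L_n(\hat w)$ cancels in $\mathcal C_n$. By (2.1), there is a path $\zeta$ for which the corresponding second difference of $\Omega_n(\cdot\,;\zeta)$ tends to infinity along a subsequence. Eventually $\beta_n\ge1/n$ along it.

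Pass to a further subsequence on which the window $l$ of $\beta_n$ is fixed, and on which fixed phases $i$ and $j$ attain the minimum in (2.2) for $b=1/2$ and $b=3/2$ respectively. Put $G=\varepsilon_i-\varepsilon_j$. Minimality gives

$$G/2\le\pi_j-\pi_i\le3G/2.$$

By (2.2), the second difference is at most $G/2+O(1)$. Hence $G\to\infty$. With $\sigma=\sigma_i$ and $y=\beta_nn^{-\sigma}$, it follows that

$$y\asymp G\asymp\pi_j-\pi_i=O(\log n+\log y).$$

Thus $y\to\infty$ and $y=O(\log n)$, which forces $\gamma_l\le\sigma<\gamma_{l+1}$. So $\log B_l=\log\log n+O(1)$, while $\log A_l$ is either $\log\log n+O(1)$ or $o(y)$. For some constants $a,a'$ we obtain

$$y\asymp\pi_j-\pi_i=a\log n+a'\log\log n+o(y).$$

Therefore $y\asymp\log n$ if $a\ne0$, and $y\asymp\log\log n$ if $a=0$.

Under the assumptions of Section 3, (3.4) and (3.5) give $\mathcal C_n(\beta)\le C(1+T_n)$ for $\beta\le1$. We may then restrict the subsequence to $\beta_n>1$, so that $\sigma\ge0$.

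(2) For $\sigma=0$ we use Example 3.1. The proof of (3.1) is pathwise, so it applies jointly to $b=\frac12,1,\frac32$. It gives

$$\frac{F_n^0(b\beta_n)-\Gamma_n^*}{\beta_n}\to\begin{cases}-\max\{bY_1,\ bY_2-1\}&(\beta_n=\log\log n),\\-\max\{bY_2,\ bY_3-\frac14\}&(\beta_n=\log n).\end{cases}$$

The differences $Y_2-Y_1$ and $Y_3-Y_2$ are continuous, nonnegative functions of $Z$, homogeneous of degree two and not identically zero. So each limit has a corner at some $b\in(\frac12,\frac32)$ with positive probability. On that event $\mathcal C_n(\beta_n)/\beta_n$ has a positive limit.

For $\sigma>0$, choose positive integers $\mu,\nu$ with $\nu/\mu=1+2\sigma$, and let $k\in\{1,2\}$. Take $q=N(0,I_2)$, the uniform prior on $[0,1]^2$, and the normal model with covariance $I_2$ and mean

$$(r^\mu,\ r^\nu w_1),\qquad r=w_1^kw_2.$$

Put $l_n=\log\log n$ if $k=1$, and $l_n=(\log n)/(4\mu)$ if $k=2$. Let $\beta=bn^\sigma l_n$.

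The vector $(Z_1,Z_2)=n^{-1/2}\sum_iX_i$ is standard normal for every $n$, so we may hold it fixed. Suppose $Z_1,Z_2>0$, and put $c=Z_2Z_1^{\nu/\mu}$. With $x=\sqrt n\,r^\mu$ and $y=n^{-\sigma}x^{\nu/\mu}w_1$,

$$-nK_n=\tfrac12Z_1^2-\tfrac12(x-Z_1)^2+Z_2y-\tfrac12y^2.$$

For bounded $x$ we have $y\to0$, and always $Z_2y-y^2/2\le Z_2^2/2$. Hence the excess loss is bounded below by a positive constant on $|x-Z_1|>Z_1/2$. This region contributes an amount exponentially small in $\beta$.

On $|x-Z_1|\le Z_1/2$ we have

$$Z_2y-\tfrac12y^2=cn^{-\sigma}w_1+O\big(n^{-\sigma}|x-Z_1|+n^{-2\sigma}\big).$$

Absorbing the cross term into the square gives

$$nK_n-\min nK_n=\vartheta\,(x-Z_1)^2+cn^{-\sigma}(1-w_1)+O(n^{-2\sigma}),\qquad\tfrac14\le\vartheta\le\tfrac34.$$

In this region the prior is comparable to $n^{-1/(2\mu)}w_1^{-k}\,dx\,dw_1$, restricted to $r^{1/k}\le w_1\le1$. Since $\beta n^{-2\sigma}\to0$,

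$$e^{-\Omega_n(\beta;\zeta_n)}\asymp n^{-1/(2\mu)}\beta^{-1/2}\int_{\epsilon_n}^1w_1^{-k}e^{-cbl_n(1-w_1)}\,dw_1.$$

Here $\epsilon_n$ is a constant multiple of $n^{-1/(2\mu k)}$, with different constants for the upper and lower bounds.

For each fixed $\alpha>0$ we have $\int_{\epsilon_n}^\alpha w_1^{-k}dw_1\asymp e^{l_n}$, while the part of the integral over $[\alpha,1]$ is $e^{o(l_n)}$. Letting $\alpha\to0$ gives

$$\Omega_n(\beta;\zeta_n)=\frac{\log n}{2\mu}+\frac12\log\beta-\max\{0,\,1-cb\}\,l_n+o(l_n).$$

This has a corner at $b=1/c$. On the event $Z_1,Z_2>0$, $\frac23<c<2$, which has positive probability, $\mathcal C_n(n^\sigma l_n)/l_n$ tends to a positive limit. □

**Remark 4.1** By Main Theorem 2, the four errors have already reached their maximum likelihood values when $\beta_n\gg\log n$. The transitions with $\sigma>0$ are therefore invisible in the leading learning curve. They move the posterior between distributions whose distance is of order $n^{-1/2-\sigma}$, and they appear in the stochastic complexity through the terms $c_j\beta n^{-\sigma_j}$ of Main Theorem 1.
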